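# The Optimal Size of ($\ell_1,\ell_2$)-RIP Matrices and the Exact Error of Projected Back-Projection for Phase-Only Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements the ($\ell_1,\ell_2$) Restricted Isometry Property (RIP) requires. If $\delta$ is small and $\min(s,n/s)\ge\delta^{-10}$, every real or complex matrix that has this property with distortion $\delta$ on $s$-sparse vectors has rank at least $c\,\delta^{-2}s\log(n/s)$. Gaussian matrices are therefore optimal in all three parameters at once. The bound holds for every measurement norm that embeds isometrically in $L_1$. We also answer a question of Feuillen, Davies, Vandendorpe and Jacques on the Projected Back-Projection (PBP) of phase-only measurements. Its worst-case error under this RIP is of order $\delta^{2/3}$, between their bound $\delta^{1/2}$ and the order $\delta$ that they suggested. Finally, over all sensing matrices, PBP needs order $\varepsilon^{-2}s\log(n/s)$ phases to reach a uniform error $\varepsilon$.

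## I. Introduction

Phase-only compressive sensing (PO-CS) estimates a sparse signal from the phases of its complex measurements [2], [3]. Like its real counterpart, one-bit CS, it is naturally analyzed through the ($\ell_1,\ell_2$)-RIP, which asks that $\|\Phi x\|_1$ equal $\|x\|_2$ up to a factor $1\pm\delta$ on $s$-sparse vectors [7], [8].

Feuillen and co-authors [1] proved that complex Gaussian matrices have this property with $m=O(\delta^{-2}s\log(n/s\delta))$ rows, and that it bounds the PBP error by $O(\sqrt\delta)$. Together these give a decay in $m^{-1/4}$, whereas their simulations show $m^{-1/2}$. They suggested that $\sqrt\delta$ could be improved to $\delta$. Later works obtained exact recovery by convex programming for Gaussian matrices [4]–[6]. They do not tell whether either result of [1] is optimal.

For the number of rows, this asks for a lower bound valid for *every* matrix. Volume arguments give $m\ge cs\log(n/s)$, with no dependence on $\delta$ [9]. Bourgain, Lindenstrauss and Milman [10] obtain $m\ge c(s)\delta^{-2(s-1)/(s+2)}$, with no dependence on $n$. Bounds that multiply the dimension by $\delta^{-2}$ are available for particular constructions, such as random subspaces, row sampling and oblivious sketches [11], [12]. For the usual ($\ell_2,\ell_2$)-RIP, one can apply Alon's rank bound [13] to a Gram matrix, losing a factor $\log(1/\delta)$. The $\ell_1$-norm provides no such matrix.

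Our main result (Sec. IV) is that every ($\ell_1,\ell_2$)-RIP matrix satisfies
$$m\ \ge\ c\,\delta^{-2}\,s\log(n/s)\qquad\text{if }\ \delta\le\delta_0\ \text{ and }\ \min(s,n/s)\ge\delta^{-10},$$
which matches [1] up to an absolute constant. Before proving it, we show that the exact exponent of $\delta$ in the PBP error is $2/3$ (Sec. III). We then deduce that the decay $m^{-1/2}$ observed in [1] is the best that any matrix can give to PBP in this range (Sec. V).

Several ingredients are borrowed. The reduction of the PBP error to a fixed support is from [1], [7]. We use Maurey's sampling of a vector by sparse ones, Lindeberg's replacement method, and the counting of polynomials behind the bounds of Welch [14] and Alon [13]. Our random exponential reweighting is in the spirit of Eldan's stochastic localization [15].

**Notations and conventions:** The letters $c,C>0$ and the symbol $O(\cdot)$ refer to absolute constants that may change between occurrences. Numbered constants are fixed. We write $[d]=\{1,\dots,d\}$, $\langle x,y\rangle=\sum_jx_jy_j^*$, and $e_j$ for the canonical basis. The vector $x_{\mathcal S}$ equals $x$ on $\mathcal S$ and vanishes elsewhere. The operator $\mathsf H_s$ keeps $s$ entries of largest modulus. We set $\operatorname{sign}_{\mathbb C}(\lambda)=\lambda/|\lambda|$, with any value of modulus at most one at $\lambda=0$. The letter $\gamma$ denotes a standard real Gaussian variable or vector, independent of everything else, and $\kappa=\sqrt{2/\pi}$. For a random variable, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$.

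## II. Phase-only sensing model

An $s$-sparse unit vector $x_0\in\mathbb C^n$ is observed through $\Phi\in\mathbb C^{m\times n}$ and estimated by PBP:
$$z=\operatorname{sign}_{\mathbb C}(\Phi x_0)\odot e^{\mathrm i\xi},\qquad \hat x=\mathsf H_s(\Phi^Hz).$$
Here $\odot$ is the entrywise product and $\xi\in\mathbb R^m$ is a phase noise.

**Definition.** The matrix $\Phi$ has the ($\ell_1,\ell_2$)-RIP$(s,\delta)$ if every $s$-sparse $x$ satisfies
$$(1-\delta)\|x\|_2\le\|\Phi x\|_1\le(1+\delta)\|x\|_2.\tag{1}$$

Let $\mathcal S$ be the union of the supports of $x_0$ and $\hat x$. Since $\hat x$ is a best $s$-term approximation of $(\Phi^Hz)_{\mathcal S}$,
$$\|x_0-\hat x\|_2\le2\|x_0-(\Phi^Hz)_{\mathcal S}\|_2,\qquad|\mathcal S|\le2s.\tag{2}$$

## III. Sharp bound on the PBP reconstruction error

Without noise, $\Phi^Hz$ is a subgradient of $x\mapsto\|\Phi x\|_1$ at $x_0$, and convexity alone gives the error $\sqrt\delta$. In the complex field, the RIP also limits the weight of the measurements that are close to zero. This allows a finite difference of higher order.

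**Lemma 1.** *Let $\Phi$ have the ($\ell_1,\ell_2$)-RIP$(2s,\delta)$ with $0<\delta<1$. Let $x,h\in\mathbb C^n$ be orthonormal and supported on a common set of size at most $2s$. Then $|\Re\langle\Phi h,\operatorname{sign}_{\mathbb C}(\Phi x)\rangle|\le C\delta^{2/3}$.*

*Proof.* Put $u=\Phi x$, $v=\Phi h$ and $t=\delta^{1/3}$. We average (1) over $g_1x+rg_2h$, where $g_1,g_2$ are independent standard complex Gaussians. As $|g_1|^2$ and $|g_2|^2$ are exponential,
$$\mathbb E(|g_1|^2+r^2|g_2|^2)^{1/2}=\Big(1+\frac{r^2}{1+r}\Big)\mathbb E|g_1|.$$
Hence, for $0\le r\le2$,
$$G(r):=\sum_i\sqrt{|u_i|^2+r^2|v_i|^2}=1+\frac{r^2}{1+r}+O(\delta).$$
For $a,b\ge0$, the second derivative of the square root gives $2\sqrt{a^2+b^2}-a-\sqrt{a^2+2b^2}\ge cb^4/(a+b)^3$, with $0/0=0$. Therefore
$$\sum_i\frac{|tv_i|^4}{(|u_i|+|tv_i|)^3}\le C\big(2G(t)-G(0)-G(\sqrt2t)\big)\le C(t^3+\delta).\tag{3}$$

Let $\mathcal D\varphi=\frac1{12}[8\varphi(t)-8\varphi(-t)-\varphi(2t)+\varphi(-2t)]$. This equals $t\varphi'(0)$ on cubic polynomials. For $\varphi_i(r)=|u_i+rv_i|$ we have
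$$\big|\mathcal D\varphi_i-t\,\Re\big(v_i\operatorname{sign}_{\mathbb C}(u_i)^*\big)\big|\le C\frac{|tv_i|^4}{(|u_i|+|tv_i|)^3}.$$
Indeed, if $|tv_i|<|u_i|/4$, then $|\varphi_i''''|\le C|v_i|^4/|u_i|^3$ on $[-2t,2t]$. Otherwise both terms on the left are $O(|tv_i|)$.

By (1), $\sum_i\varphi_i(r)$ is within $O(\delta)$ of the even function $\sqrt{1+r^2}$, so $\sum_i\mathcal D\varphi_i=O(\delta)$. Summing over $i$, using (3) and dividing by $t$ proves the lemma. ∎

**Theorem 2.**

*(i) If $\Phi$ has the ($\ell_1,\ell_2$)-RIP$(2s,\delta)$ with $0<\delta<1$, and $\|\xi\|_\infty\le\tau$, then every $s$-sparse unit vector $x_0$ satisfies*
$$\|x_0-\hat x\|_2\le C\delta^{2/3}+4\tau.$$

*(ii) Let $n\ge2s\ge4$, let $\delta$ be small enough, and let $m\ge C\delta^{-2}s\log(n/s\delta)$. Some $\Phi\in\mathbb C^{m\times n}$ has the ($\ell_1,\ell_2$)-RIP$(2s,\delta)$ and gives $\|x_0-\hat x\|_2\ge c\delta^{2/3}$ for $x_0=e_1$ and $\xi=0$.*

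*Proof.* (i) Let $a=(\Phi^H\operatorname{sign}_{\mathbb C}(\Phi x_0))_{\mathcal S}$, with $\mathcal S$ as in (2). Its coefficient along $x_0$ is $\|\Phi x_0\|_1\in[1-\delta,1+\delta]$. Its component orthogonal to $x_0$ has norm at most $C\delta^{2/3}$ by Lemma 1. The noise moves $z$ by at most $\tau$ in the $\ell_\infty$-norm, so by duality it moves $(\Phi^Hz)_{\mathcal S}$ by at most $(1+\delta)\tau$. We conclude with (2).

(ii) Start from the matrix $(g_{ij}/m)$, with i.i.d. circular complex Gaussians normalized by $\mathbb E|g_{ij}|=1$. It has the ($\ell_1,\ell_2$)-RIP$(2s,\delta/2)$ with probability at least $0.9$ [1, Thm. 6]. On the rows $I=\{i:|g_{i1}|\le t|g_{i2}|\}$, replace $g_{i1}$ by $|g_{i1}|\operatorname{sign}_{\mathbb C}(g_{i2})$.

The change in the first column has expected $\ell_1$-norm $O(t^3)$. For $t=c\delta^{1/3}$, this norm is at most $\delta/2$ with probability at least $0.9$. On these two events, the new matrix $\Phi$ has the required RIP.

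For $x_0=e_1$, the rows outside $I$ contribute centered terms to $(\Phi^Hz)_2$. This entry thus has mean $\mathbb E[|g_{12}|\mathbf 1_{1\in I}]\ge ct^2$ and variance $O(1/m)=O(\delta^2)$. Its modulus exceeds $c\delta^{2/3}$ with probability at least $0.9$. As $s\ge2$, $\mathsf H_s$ keeps an entry at least that large outside the support of $x_0$. ∎

## IV. The ($\ell_1,\ell_2$)-RIP of arbitrary matrices

We first treat a real matrix $A\in\mathbb R^{M\times n}$, with rows $a_i$, that satisfies (1) on real $s$-sparse vectors. The number $M$ is arbitrary, since we bound the rank of $A$. We assume throughout that
$$0<\delta\le\delta_0,\qquad\min(s,n/s)\ge\delta^{-10},\tag{4}$$
where $\delta_0$ is a sufficiently small absolute constant. We set $k=\lceil1/\delta\rceil$ and $K=k^3s\le n$.

The proof compares two facts. By the RIP, a smoothed back-projection cannot have $K$ entries much larger than $\delta/\sqrt s$. The point here is to obtain $\delta$ and not $\sqrt\delta$. On the other hand, if $A$ has small rank, we can build a sparse signal whose back-projection does have that many large entries.

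Errors are measured by
$$\rho_w(a)=\frac{a^2}{w+|a|},\qquad w\ge0,\quad\rho_0(0)=0.$$
This function increases with $|a|$, and $u\mapsto\rho_w(\sqrt u)$ is concave. Moreover,
$$\rho_w(a+b)\le4\rho_w(a)+4\rho_w(b),\qquad|a|\le w+2\rho_w(a).\tag{5}$$

For a matrix $P$ with $n$ rows, let $\sigma_i(P)=\|P^\top a_i\|_2$, so that $\kappa\sum_i\sigma_i(P)=\mathbb E\|AP\gamma\|_1$. If $P$ has at most $s$ nonzero rows, (1) gives
$$\kappa\sum_i\sigma_i(P)\le(1+\delta)\|P\|_F,\qquad\kappa\sum_i\sigma_i(P)\ge1-2\delta\ \text{ if }P^\top P=I_k/k.\tag{6}$$
The second bound uses $\mathbb E\|\gamma\|_2\ge\sqrt k(1-1/k)$ in $\mathbb R^k$. Finally, define
$$P_0=k^{-1/2}[e_1,\dots,e_k],\qquad w_i=\sigma_i(P_0),\qquad\rho_i=\rho_{w_i},$$
$$\Psi(u,\sigma)=\mathbb E|u+\sigma\gamma|,\qquad F(y)=\partial_u\Psi(y,\sqrt2)=\mathbb E\operatorname{sign}(y+\sqrt2\gamma).$$
By (6), $1\le\sum_iw_i\le2$.

The first lemma will show that the scale of a row hardly depends on the columns used to measure it.

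**Lemma 3.** *Let $w,\sigma_1,\dots,\sigma_T\ge0$ and $R^2=\frac1T\sum_t(\sigma_t-w)^2$. Then*
$$\rho_w(R)\le8\Big[\Big(\frac{w^2}2+\frac1{2T}\sum_t\sigma_t^2\Big)^{1/2}-\frac w2-\frac1{2T}\sum_t\sigma_t\Big].$$

*Proof.* Assume $R>0$. Let $X$ take the value $w$ with probability $1/2$ and each $\sigma_t$ with probability $1/(2T)$. The bracket equals $\operatorname{Var}X/(\|X\|_{L^2}+\mathbb EX)$. Now $\operatorname{Var}X\ge R^2/4$ and $\mathbb EX\le\|X\|_{L^2}\le w+R$. ∎

Let $\zeta$ equal $\sqrt3/2$ with probability $8/9$ and $-\sqrt3$ otherwise. Then $\mathbb E\zeta=1/\sqrt3$, while $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^3=0$, as for a Gaussian. The next lemma is a normal approximation whose error is a quantity controlled by Lemma 3.

**Lemma 4.** *Let $(b_l)$ be a Poisson process on $\mathbb R$ with a finite, finitely supported intensity $\lambda$. With independent copies $\zeta_l,\gamma_l$ of $\zeta,\gamma$, set*
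$$S=\Big(\sum_lb_l^2\Big)^{1/2},\qquad Z=\sum_l\zeta_lb_l-\mathbb E\sum_l\zeta_lb_l,\qquad Z'=\sum_l\gamma_lb_l.$$
*Then, for all $u\in\mathbb R$ and $w\ge0$,*
$$|\mathbb E\Psi(u+Z,w)-\mathbb E\Psi(u+Z',w)|\le C\Gamma,\qquad\Gamma:=\mathbb E\rho_w(S-w).$$

*Proof.* The difference of two independent copies of $Z$ is a Poisson sum of intensity $2\lambda$ with symmetric amplitudes of variance one. Hence $\mathbb E|Z|\le2\mathbb ES$. Also $\mathbb E|Z'|\le\mathbb ES\le2w+2\Gamma$ by (5). Since $\Psi$ is 1-Lipschitz in $u$, this settles the case $\Gamma\ge w/10$.

By homogeneity we may now assume $w=1$ and $\Gamma<1/10$. Then $\mathbb P(S>2)\le1/5$, so $\mathbb Ee^{-S^2}\ge c$. The Laplace transform of a Poisson sum gives
$$(\mathbb Ee^{-S^2})^2\Big[\exp\Big(\int(1-e^{-b^2})^2d\lambda\Big)-1\Big]=\operatorname{Var}(e^{-S^2})\le\mathbb E\min\{(S-1)^2,1\}\le2\Gamma.$$
Thus $\int\min(b^4,1)\,d\lambda\le C\Gamma$.

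Next, $e^{-\lambda(|b|>2)}\ge\mathbb P(S\le2)\ge4/5$. If exactly one point $b$ has $|b|>2$, then $\rho_1(S-1)\ge|b|/4$. Hence $\Gamma\ge\frac15\int_{|b|>2}|b|\,d\lambda$, and altogether
$$\int\min(b^4,|b|)\,d\lambda\le C\Gamma.\tag{7}$$

Let $Z_t$ be the centered sum in which each amplitude is a copy of $\zeta$ with probability $t$, and of $\gamma$ otherwise. With $\psi=\Psi(\cdot,1)$ and $X=u+Z_t$, differentiating the compound Poisson law gives
$$\frac d{dt}\mathbb E\psi(X)=\int\mathbb E\big[\psi(X+\zeta b)-\zeta b\,\psi'(X)-\psi(X+\gamma b)\big]\,d\lambda(b).$$
The functions $\psi'$ and $\psi''''$ are bounded, and the second and third moments of $\zeta$ and $\gamma$ agree. The integrand is therefore $O(\min(b^4,|b|))$, and (7) concludes the proof. ∎

We can now bound the back-projection $A^\top f$ of any vector $f$ that is close to the smoothed signs of $Ax$.

**Lemma 5.** *Let $x\in\mathbb R^n$ be a unit vector that vanishes on $[k]$ and has at most $s/2-k$ nonzero entries. Let $\|v\|_1\le1$ and $\|v\|_\infty\le1/K$. Then, for all $Y\in\mathbb R^M$ and $f\in[-3,3]^M$,*
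$$\sqrt s\,|\langle f,Av\rangle|\le C\Big(\delta+\sum_i\rho_i\big(\langle a_i,x\rangle-w_iY_i\big)+\sum_iw_i\big(f_i-F(Y_i)\big)^2\Big).$$

*Proof.* *Sampling $v$.* Let $\mathcal U=\{\pm e_1,\dots,\pm e_n\}$. Define a probability $\pi$ on $\mathcal U$ by placing mass $|v_j|$ at $\operatorname{sign}(v_j)e_j$ and spreading the remainder uniformly. Its mean is $v$, and $\pi_j:=\pi(\{\pm e_j\})\le2/K$.

Let $r=s/10$ and $N\sim\mathrm{Poisson}(r)$. Draw $u_1,u_2,\dots$ independently from $\pi$, and set
$$h=r^{-1/2}\sum_{l\le N}\zeta_lu_l,\qquad h'=r^{-1/2}\sum_{l\le N}\gamma_lu_l,\qquad g=P_0\gamma.$$
We claim that, for $t\in\{0,\pm1\}$,
$$\mathbb E\|A(tx+g+h)\|_1=\sqrt{2+t^2}+O(\delta),\tag{8}$$
$$\mathbb E\|A(g+h')\|_1=\sqrt2+O(\delta),\qquad\mathbb E\|Ah'\|_1=1+O(\delta).\tag{9}$$

The coordinates of $h$ are independent. The first four cumulants of $h_j$ are $\sqrt{r/3}\,v_j$, $\pi_j$, $0$ and $O(\pi_j/r)$. Since $|v_j|\le\pi_j\le1/r$, we get $\mathbb Eh_j^4\le C\pi_j/r$. Also $\|\mathbb Eh\|_2\le\sqrt{s/K}\le\delta$.

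It follows that $\|h\|_2^2$ has mean $1+O(\delta^2)$ and variance $O(1/r)$. The product $\langle tx+g,h\rangle$ has mean $O(\delta)$ and second moment $O(\delta^2+1/r)$. The same holds for $h'$. Finally, $g\perp x$, and $\|g\|_2^2$ has mean $1$ and variance $2/k$.

Each vector $X$ to which $A$ is applied in (8) and (9) thus satisfies $\mathbb E\|X\|_2^2=b^2+O(\delta)$ and $\operatorname{Var}\|X\|_2^2=O(\delta)$, where $b\ge1$ is the announced value. The inequality $|\sqrt y-b-\frac{y-b^2}{2b}|\le(y-b^2)^2$ gives $\mathbb E\|X\|_2=b+O(\delta)$.

If $N\le s/2$, then $X$ is $s$-sparse and (1) applies. The event $N>s/2$ has probability at most $e^{-cs}$. Since $\|AX\|_1\le2\|X\|_1$ and $\mathbb E\|X\|_1^2\le Cs$, it contributes $O(\delta)$ by Cauchy–Schwarz. This proves (8) and (9).

*Replacing the sampling noise.* Let $S_i^2=r^{-1}\sum_{l\le N}\langle a_i,u_l\rangle^2$ and $\hat\sigma_i=(w_i^2+S_i^2)^{1/2}$. The two expectations in (9) are $\kappa\sum_i\mathbb E\hat\sigma_i$ and $\kappa\sum_i\mathbb ES_i$. Lemma 3 with $T=1$, together with (6), gives
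$$\sum_i\mathbb E\rho_i(S_i-w_i)\le C\delta.\tag{10}$$
Put $\mu=A\,\mathbb Eh=\sqrt{r/3}\,Av$. Applying Lemma 4 to each row in (8), we obtain
$$\sum_i\mathbb E\Psi\big(t\langle a_i,x\rangle+\mu_i,\hat\sigma_i\big)=\sqrt{2+t^2}+O(\delta),\qquad t\in\{0,\pm1\}.\tag{11}$$

*The drift $\mu$ is small.* The function $\Psi(\cdot,1)$ is even and convex, with a positive second derivative at zero. By homogeneity, $\Psi(a,\sigma)-\Psi(0,\sigma)\ge c\rho_\sigma(a)$. Comparing (11) at $t=0$ with (9) yields $\sum_i\mathbb E\rho_{\hat\sigma_i}(\mu_i)\le C\delta$.

If $S_i\le2w_i$, then $\rho_i(\mu_i)\le3\rho_{\hat\sigma_i}(\mu_i)$. Otherwise $\hat\sigma_i\le C\rho_i(S_i-w_i)$, and (5) gives $\rho_i(\mu_i)\le|\mu_i|\le\hat\sigma_i+2\rho_{\hat\sigma_i}(\mu_i)$. With (10),
$$\sum_i\rho_i(\mu_i)\le C\delta.\tag{12}$$

*Linearization.* The function $\Psi$ is Lipschitz and homogeneous of degree one, and its Hessian is $O(1/\sigma)$. For $\sigma\ge w\ge0$, Taylor's formula therefore gives
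$$\Psi(wy+a,\sigma)=w\Psi(y,\sqrt2)+aF(y)+(\sigma-\sqrt2w)\,\partial_\sigma\Psi(y,\sqrt2)+O\big(\rho_w(a)+\rho_w(\sigma-\sqrt2w)\big).$$
Subtracting the cases $t=\pm1$ of (11) shows that
$$\sum_i\mathbb E\big[\Psi(\langle a_i,x\rangle+\mu_i,\hat\sigma_i)-\Psi(\langle a_i,x\rangle-\mu_i,\hat\sigma_i)\big]=O(\delta).$$
Expand both terms with $w=w_i$, $y=Y_i$ and $a=\langle a_i,x\rangle-w_iY_i\pm\mu_i$. Since $|\hat\sigma_i-\sqrt2w_i|\le|S_i-w_i|$, the bounds (5), (10) and (12) give
$$\Big|\sum_i\mu_iF(Y_i)\Big|\le C\delta+C\sum_i\rho_i(\langle a_i,x\rangle-w_iY_i).$$
Finally, $|ab|\le C\rho_w(a)+wb^2$ whenever $|b|\le4$, as is seen by separating $|a|\le w$ from $|a|>w$. We apply this with $a=\mu_i$ and $b=f_i-F(Y_i)$, and use (12) again. ∎

These tools lead to our main theorem.

**Theorem 6.** *There are absolute constants $c_0,\delta_0>0$ such that, under (4), every real matrix $A$ satisfying (1) on the $s$-sparse vectors of $\mathbb R^n$ has*
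$$\operatorname{rank}A>c_0\,\delta^{-2}s\log(n/s).$$

*Proof.* Write $L=n/s$ and suppose that $\operatorname{rank}A\le d:=c_0\delta^{-2}s\log L$. Set
$$T=k^3\lceil\log s\rceil,\qquad\eta=T^{-1/2},\qquad\Lambda=L^{1/4},\qquad B=\frac{C_1\delta}{\sqrt s},\qquad\beta=\frac{\log\Lambda}{2B}.$$
We will choose $C_1\ge2$, then $c_0\le1$, and finally $\delta_0$. By (4), $k\le2\min(s,L)^{1/10}$, so $6(kT)^2\le s$.

*Step 1: an adaptive random signal.* Let $U(y,\tau)=\mathbb E\operatorname{sign}(y+\sqrt{3-\tau}\,\gamma)$ for $\tau\in[0,1]$. Its derivatives of each order are bounded, and
$$\partial_\tau U+\tfrac12\partial_y^2U=0,\qquad U(0,0)=0,\qquad U(\cdot,1)=F,\qquad0<\partial_yU\le1.$$
We define $W_t\in\mathbb R^n$ and $Y_t,f_t\in\mathbb R^M$, all starting from zero. Round $t\in[T]$ has three parts.

(a) Draw $u_1,u_1',\dots,u_k,u_k'$ independently from the law $\nu_{t-1}(u)\propto\exp(\beta\langle W_{t-1},u\rangle)$ on $\mathcal U$. Let $P_t$ have the columns $(u_l-u_l')/\sqrt{2k}$. Then draw $\omega_t$ uniformly in $\{\pm1\}^k$ and set $g_t=P_t\omega_t$.

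(b) Let $\sigma_{t,i}=\sigma_i(P_t)$ and $y_{t,i}=\langle a_i,g_t\rangle/\sigma_{t,i}$. If $\sigma_{t,i}=0$, take the first entry of $\omega_t$ for $y_{t,i}$. Set
$$Y_{t,i}=Y_{t-1,i}+\eta\,y_{t,i},\qquad f_{t,i}=f_{t-1,i}+\eta\,\alpha_{t,i}\,y_{t,i},$$
where $\alpha_{t,i}=\partial_yU(Y_{t-1,i},\frac{t-1}T)$ if $|f_{t-1,i}|\le2$, and $\alpha_{t,i}=0$ otherwise.

(c) Let $D_t=A^\top(f_t-f_{t-1})$. Split it as $D_t'+D_t''$, where $D_t''$ keeps the entries of modulus larger than $2\eta\sqrt{k/s}$. Call a coordinate $j$ *frozen* as soon as the $j$-th entry of $W$ reaches modulus $B$. Obtain $\tilde D_t$ from $D_t'$ by setting the already frozen coordinates to zero, and put $W_t=W_{t-1}+\tilde D_t$.

The signal is $x=\eta\sum_tg_t$.

Given the past and $P_t$, each $y_{t,i}$ is a Rademacher sum of variance one, bounded by $\sqrt k$. Hence $\|f_t\|_\infty\le3$. The vectors $D_t',D_t'',\tilde D_t$ are odd functions of $\omega_t$, so they are martingale differences. By (1) and duality,
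$$\|(D_t)_{\mathcal S}\|_2\le2\eta\sqrt k\qquad\text{whenever }|\mathcal S|\le s.\tag{13}$$
Thus $D_t''$ has fewer than $s$ nonzero entries, and $\|D_t''\|_2\le2\eta\sqrt k$.

Since $2\eta\sqrt{k/s}\le B$, we have $\|W_t\|_\infty\le2B$. Consequently,
$$\mathcal Z_t:=\frac1n\sum_j\cosh(\beta W_{t,j})\in[1,\Lambda],\qquad\nu_t(\{\pm e_j\})\le\Lambda/n.\tag{14}$$
Let $\mathcal G$ be the event that the $2kT$ draws fall on distinct coordinates, all outside $[k]$. By (14), $\mathbb P(\mathcal G^c)\le6(kT)^2\Lambda/n\le\Lambda/L\le\delta$. On $\mathcal G$, every $P_t$ satisfies $P_t^\top P_t=I_k/k$, and $x$ satisfies the hypotheses of Lemma 5.

*Step 2: the error terms of Lemma 5.* Let $R_i^2=\frac1T\sum_t(\sigma_{t,i}-w_i)^2$. Sum Lemma 3 over $i$. Apply the upper bound of (6) to $[P_0/\sqrt2,P_1/\sqrt{2T},\dots,P_T/\sqrt{2T}]$, and its lower bound to $P_0,\dots,P_T$. This argument, and the same one for a single round, give
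$$\sum_i\rho_i(R_i)\le C\delta,\qquad\sum_i\rho_i(\sigma_{t,i}-w_i)\le C\delta\qquad\text{on }\mathcal G.\tag{15}$$
Outside $\mathcal G$, we still have $\|P_t\|_F^2\le2$, so $\sum_i\rho_i(R_i)\le C$.

The variable
$$E_i:=\langle a_i,x\rangle-w_iY_{T,i}=\eta\sum_t(\sigma_{t,i}-w_i)y_{t,i}$$
is the final value of a martingale. If $P_t$ is revealed before $\omega_t$, its predictable variation is $R_i^2$. Stopping just before that variation exceeds $b>0$, as in [17], gives
$$\mathbb E\min(E_i^2,b)\le\mathbb E\min(R_i^2,b)+b\,\mathbb P(R_i^2>b)\le2\,\mathbb E\min(R_i^2,b).$$
The concave increasing function $\rho_i(\sqrt{\cdot})$ is a positive mixture of the functions $\min(\cdot,b)$. Therefore
$$\mathbb E\sum_i\rho_i(E_i)\le2\,\mathbb E\sum_i\rho_i(R_i)\le C\delta.\tag{16}$$

Let $\hat f_{t,i}$ be defined like $f_{t,i}$, but without the stopping rule in (b). By Taylor's formula and the heat equation, the increment of $U(Y_{t,i},t/T)-\hat f_{t,i}$ in round $t$ is
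$$\tfrac12\eta^2\,\partial_y^2U\big(Y_{t-1,i},\tfrac{t-1}T\big)(y_{t,i}^2-1)+O\big(\eta^3(1+|y_{t,i}|^3)\big).$$
The first term is a martingale difference, and $\mathbb Ey_{t,i}^6\le15$. Doob's and Minkowski's inequalities give $\mathbb E\max_t|U(Y_{t,i},t/T)-\hat f_{t,i}|^2\le C/T$. As $|U|\le1$, row $i$ is stopped with probability at most $C/T$. Hence
$$\mathbb E\big(f_{T,i}-F(Y_{T,i})\big)^2\le C/T\le C\delta.\tag{17}$$

*Step 3: few coordinates freeze.* Order the coordinates frozen by time $T$ according to their freezing times, breaking ties by index. Let $J$ contain the first $K$ of them, or all of them if there are fewer. Set
$$v=\frac1K\sum_{j\in J}\operatorname{sign}(W_{T,j})\,e_j.$$
The $j$-th entry of the martingale $\sum_{t'\le t}D'_{t'}$ equals $W_{t,j}$ up to the freezing time of $j$. The value of $v_j$ is known at that time. Optional stopping thus gives
$$\mathbb E\Big\langle\sum_tD_t',v\Big\rangle\ge B\,\mathbb P(|J|=K).$$
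By orthogonality, $\mathbb E\|\sum_tD_t''\|_2^2\le4k$. Hence $\mathbb E|\langle\sum_tD_t'',v\rangle|\le2\sqrt{k/K}\le2\delta/\sqrt s$.

Moreover, $\langle\sum_tD_t,v\rangle=\langle f_T,Av\rangle$. On $\mathcal G$, we bound this by Lemma 5. Outside $\mathcal G$, we split $v$ into $k^3$ vectors that are $s$-sparse, which gives $|\langle f_T,Av\rangle|\le6/\sqrt s$. With (16) and (17), we obtain $\mathbb E|\langle f_T,Av\rangle|\le C\delta/\sqrt s$.

Altogether $\mathbb P(|J|=K)\le C/C_1$, where $C$ does not depend on $C_1$. We fix $C_1$ so that
$$\mathbb P(\text{at least }K\text{ coordinates freeze})\le1/100.\tag{18}$$

*Step 4: each $D_t$ is correlated with $g_t$.* We have
$$\langle D_t,g_t\rangle=\eta\sum_i\alpha_{t,i}\,\sigma_{t,i}\,y_{t,i}^2,$$
a sum of nonnegative terms. Call row $i$ *good* if it has not been stopped, $|Y_{t-1,i}|\le2$ and $|y_{t,i}|\ge1/2$. A good row has $\alpha_{t,i}\ge c$. By the Chebyshev and Paley–Zygmund inequalities, each row is good with probability at least $(\frac34-\frac CT)\frac3{16}\ge\frac18$.

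With probability at least $1/16$, the good rows therefore carry at least $1/16$ of the total weight $\sum_iw_i$. On $\mathcal G$, (15) shows that the rows with $\sigma_{t,i}<w_i/2$ have total weight $O(\delta)$. For an absolute $c_1>0$ and every $t$, it follows that
$$\mathbb P\big(\langle D_t,g_t\rangle\ge c_1\eta\big)\ge1/20.\tag{19}$$

*Step 5: a small rank makes $\tilde D_t$ fluctuate.* Let $\theta=k\log\Lambda/T$ and $q=\lceil\theta\rceil$. For $\delta_0$ small, $q\le d$. Condition on the first $t-1$ rounds, and let $g'$ be an independent copy of $g_t$. Below, $\mathbb E'$ and $L^{2q}$ refer to $g'$ alone.

Consider the functions $g'\mapsto Q(Ag')$, where $Q$ is a homogeneous polynomial of degree $q$. They form a space of dimension at most $\binom{\lfloor d\rfloor+q-1}q\le(2ed/q)^q$. Let $\mathcal K$ be the sum of the squares of an orthonormal basis of this space, for the finitely supported law of $g'$. The mean of $\mathcal K(g_t)$ is that dimension. Hence $\mathcal K(g_t)\le100(2ed/q)^q$ with probability at least $0.99$.

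Because $D_t$ lies in the row space of $A$, the function $\langle D_t,\cdot\rangle^q$ belongs to this space. Cauchy–Schwarz gives
$$\langle D_t,g_t\rangle^{2q}\le\mathcal K(g_t)\,\mathbb E'\langle D_t,g'\rangle^{2q}.$$
We combine this with (18) and (19). With unconditional probability at least $3/100$, fewer than $K$ coordinates are frozen and
$$\|\langle D_t,g'\rangle\|_{L^{2q}}\ge2c_2\,\eta\sqrt{q/d},$$
where $c_2>0$ is absolute.

On this event, $D_t-\tilde D_t$ is the restriction of $D_t$ to at most $2k^3s$ coordinates. By (13), the $2q$-th powers of its entries sum to at most $2k^3(2\eta\sqrt k)^{2q}$. Using (14) and the triangle inequality over the $2k$ draws in $g'$,
$$\|\langle D_t-\tilde D_t,g'\rangle\|_{L^{2q}}\le3k\eta\,(2k^3\Lambda/n)^{1/(2q)}.$$
This is at most $c_2\eta\sqrt{q/d}$ provided that
$$\Big(\frac{9k^2d}{c_2^2\,q}\Big)^q\le\frac n{2k^3\Lambda}.\tag{20}$$
We check (20) using $d\le k^2s\log L$.

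- If $q=1$, it follows from $Ck^7L^{1/4}\log L\le L$. This holds because $k\le2L^{1/10}$ and $L$ is large.
- If $q\ge2$, then $\theta\le q\le2\theta$, so $d/q\le4kTs$. The left side of (20) is at most $s^{3q}\le\exp(6\theta\log s)\le\Lambda$, and $2k^3\Lambda^2\le n$.

Thus, for every $t$, with probability at least $3/100$,
$$\|\langle\tilde D_t,g'\rangle\|_{L^{2q}}\ge c_2\,\eta\sqrt{q/d}.\tag{21}$$

*Step 6: the potential grows too fast.* We have $\mathcal Z_t/\mathcal Z_{t-1}=\mathbb E_{u\sim\nu_{t-1}}\exp(\beta\langle\tilde D_t,u\rangle)$. The vector $\sqrt{2k}\,g'$ is distributed as a sum of $k$ independent copies of $u-u'$. Averaging over $\pm\omega_t$ therefore gives
$$\mathbb E\log\frac{\mathcal Z_t}{\mathcal Z_{t-1}}=\frac1{2k}\,\mathbb E\log\mathbb E'\exp\big(\beta\sqrt{2k}\,\langle\tilde D_t,g'\rangle\big).\tag{22}$$
A symmetric variable $X$ satisfies $\mathbb Ee^X\ge1+(\|X\|_{L^{2q}}/(2q))^{2q}$. The logarithm on the right of (22) is thus always nonnegative. On the event (21), it is at least
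$$\log\big(1+(H\theta/q)^q\big),\qquad H:=\frac{c_2^2\beta^2}{2d\log\Lambda}=\frac{c_2^2}{32\,C_1^2c_0}.$$
For $H\ge2$, this is at least $\theta\log(H/2)$. If $\theta\le1$, use the concavity of the logarithm. If $\theta>1$, use $\theta\le q\le2\theta$.

Summing (22) over $t$, and recalling (14) and $\mathcal Z_0=1$, we get
$$\log\Lambda\ \ge\ \mathbb E\log\mathcal Z_T\ \ge\ \frac3{100}\cdot\frac{T\theta}{2k}\log\frac H2\ =\ \frac3{200}\,\log\Lambda\,\log\frac H2.$$
This is false once $c_0$ is a small enough absolute constant. ∎

Since Theorem 6 bounds the rank, it transfers to other measurement norms.

**Corollary 7.** *Assume (4) with $\delta\le\delta_0/2$. Let $X$ be a finite-dimensional real normed space isometric to a subspace of $L_1$. If a linear map $\Phi:\mathbb R^n\to X$ satisfies $|\,\|\Phi x\|_X-\|x\|_2|\le\delta\|x\|_2$ on $s$-sparse vectors, then*
$$\dim X\ge c\,\delta^{-2}s\log(n/s).$$
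*This covers $\mathbb R^m$ and $\mathbb C^m$ with any $\ell_p$-norm, $1\le p\le2$. In particular, the least number of rows of a complex ($\ell_1,\ell_2$)-RIP$(s,\delta)$ matrix lies between $c\,\delta^{-2}s\log(n/s)$ and $C\delta^{-2}s\log(n/s)$.*

*Proof.* Approximating a basis of $X$ by simple functions embeds $X$ in some real $\ell_1^M$ with distortion arbitrarily close to one. Composing with $\Phi$ gives a real matrix of rank at most $\dim X$ that satisfies (1) with $2\delta$. Theorem 6 applies to it.

For $\lambda\in\mathbb C$, $|\lambda|^p$ is a fixed multiple of $\int_0^{2\pi}|\Re(e^{\mathrm i\phi}\lambda)|^pd\phi$. Thus $(\mathbb C^m,\|\cdot\|_p)$ is a subspace of real $L_p$ of dimension $2m$. For $1\le p\le2$, $L_p$ embeds isometrically in $L_1$ [16].

For the upper bound, $C\delta^{-2}s\log(n/s\delta)$ Gaussian rows suffice [1, Thm. 6], and $\log(1/\delta)\le\log(n/s)$ under (4). ∎

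## V. Optimal decay of the PBP error

We return to the two rates compared in [1]. By Theorem 2 and Corollary 7, an analysis based on the RIP constant alone yields the rate $(s\log(n/s)/m)^{1/3}$ in the range (4), and no better. The true optimal rate is different. To identify it, we observe that the RIP is also necessary for PBP.

Let $\mathcal E(\Phi)$ be the supremum of $\|x_0-\hat x\|_2$ over all $s$-sparse unit vectors, without noise.

**Theorem 8.** *Let $0<\varepsilon\le\delta_0/4$ and $\min(s,n/s)\ge\varepsilon^{-10}$. The least $m$ for which some $\Phi\in\mathbb C^{m\times n}$ has $\mathcal E(\Phi)\le\varepsilon$ lies between $c\,\varepsilon^{-2}s\log(n/s)$ and $C\varepsilon^{-2}s\log(n/s)$.*

*Proof.* Suppose that $\mathcal E(\Phi)\le\varepsilon$. Fix $x_0$ and let $a=\Phi^Hz$. Let $\mathcal T$ be the set of indices kept by $\mathsf H_s$, and let $\mathcal S_0$ be a set of size $s$ containing the support of $x_0$. Then $\|a_{\mathcal S_0\setminus\mathcal T}\|_2\le\|a_{\mathcal T\setminus\mathcal S_0}\|_2\le\varepsilon$. Hence
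$$\|\Phi x_0\|_1=\langle a,x_0\rangle=\langle\hat x,x_0\rangle+\langle a_{\mathcal S_0\setminus\mathcal T},x_0\rangle$$
is within $2\varepsilon$ of one. So $\Phi$ has the ($\ell_1,\ell_2$)-RIP$(s,2\varepsilon)$, and Corollary 7 gives the lower bound.

The upper bound is a sign-product embedding of the kind proved in [4], [5]. We include the argument. Let $\Phi=G/m$, where $G$ has i.i.d. circular complex Gaussian entries of mean modulus one. The functions $\varphi(\lambda)=\lambda/\max(|\lambda|,\varepsilon)$ and $\chi(\lambda)=(1-|\lambda|/\varepsilon)_+$ are bounded by one and $\varepsilon^{-1}$-Lipschitz, and $|\operatorname{sign}_{\mathbb C}-\varphi|\le\chi$. For $2s$-sparse unit vectors $x,h$, consider
$$\frac1m\sum_i(Gh)_i\,\varphi((Gx)_i)^*\qquad\text{and}\qquad\frac1m\sum_i|(Gh)_i|\,\chi((Gx)_i).$$
Their summands are sub-Gaussian, and their means are $\langle h,x\rangle+O(\varepsilon)$ and $O(\varepsilon)$, respectively.

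Let $m\ge C\varepsilon^{-2}s\log(n/s\varepsilon)$. With high probability, both averages are within $\varepsilon$ of their means on an $\varepsilon^2$-net for every pair of supports. Also with high probability, $\|Gu\|_2\le C\sqrt m\,\|u\|_2$ on $2s$-sparse vectors [9]. Both averages are then $C/\varepsilon$-Lipschitz on each pair of supports.

Therefore $|\langle\Phi h,\operatorname{sign}_{\mathbb C}(\Phi x)\rangle-\langle h,x\rangle|\le C\varepsilon$ uniformly, and (2) gives $\mathcal E(\Phi)\le C\varepsilon$. We finish by rescaling $\varepsilon$ and using $\log(1/\varepsilon)\le\log(n/s)$. ∎

The lower bound uses only real signals, so it also holds for PBP in real one-bit CS.

## VI. Conclusion

Gaussian matrices reach the ($\ell_1,\ell_2$)-RIP with the smallest possible order of measurements, $\delta^{-2}s\log(n/s)$, and no measurement norm that embeds in $L_1$ can do better. Under this RIP, the worst-case error of PBP from phases is of order $\delta^{2/3}$. This explains the gap left in [1]. The RIP analysis improves from $m^{-1/4}$ to $m^{-1/3}$ and no further, while the observed rate $m^{-1/2}$ is optimal among all sensing matrices.

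The statements on the number of measurements assume (4). We have not optimized the exponent $10$ or the constants, and we make no claim outside this range. Some condition on $n/s$ is unavoidable in Theorem 6, since the rank never exceeds $n$.
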